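# How Much Can a Convex Partition Slow Down Parallel MCMC?

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to parallelize Markov chain Monte Carlo (MCMC) is to cut the state space into cells and run a separate chain in each. The cost of this scheme is governed by the weighted average of the relaxation times of the cells. We ask how far this average can exceed the original relaxation time when the target on $\mathbb R^d$ is log-concave and every cell is convex. Measuring relaxation times by Poincaré constants, and allowing any finite number of cells, we show that the worst possible ratio has order $\sqrt d$. The upper bound follows from known inequalities. Our main result is the matching construction: the cube $[0,1]^d$ can be divided into convex polytopes so that 99% of its volume lies in cells with variance at least $c\sqrt d$ in some direction. We also give Voronoi partitions of the cube with ratio at least $cd^{1/3}$, and show that with $2\le n\le d/2$ cells the worst ratio has order $\log^2 n$.

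## 1 INTRODUCTION

State space partitioning replaces one Markov chain by several chains, each confined to its own region. Basse, Pillai and Smith (2016) score a partition by the average of the relaxation times of these chains, weighted by the probabilities of the regions. They observe that the method can help even for a flat target, and even with a crude partition: cutting a cycle into short arcs improves greatly on running independent chains. A user rarely knows in advance whether a target is multimodal, so the opposite question matters too. If the target was easy to begin with, how much harm can a partition do?

Cells with narrow necks can do unlimited harm. We therefore take the target to be log-concave and the cells to be convex, as in the Voronoi partitions of VanDerwerken and Schmidler (2013). Every restricted target is then log-concave as well.

Earlier work related to this question falls into three groups: (i) finding *good partitions*, (ii) bounds for *single cells* and (iii) *overlapping decompositions*. The first includes existence theorems (Oveis Gharan and Trevisan, 2014) and practical rules that aim for unimodal cells (Park, 2026). In the second, Milman (2009) shows that restriction to a convex set of probability $w$ multiplies the Poincaré constant by at most $C\log^2(e/w)$, and Bobkov (2007) bounds this constant using the variance of $|x|^2$. A single cell can be slow because it lies in an unusual part of the space, so these results do not tell us whether most cells of a partition can be slow at once.

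In the third group, conditioning a product of exponential laws on a noisy Gaussian observation can raise the norm of its covariance to order $\log d$ (Klartag and Lehec, 2024). The closest work to ours is that of Elboim and Klartag (2022), who approximate the uniform measure on the cube, in total variation, by a mixture of segments of length $cd^{1/4}$. Their segments overlap, and this is a real obstacle to forming a partition. Their result also holds for the standard Gaussian, whose Poincaré constant is not increased by any convex restriction (Brascamp and Lieb, 1976).

### 1.1 Our Contributions

We show that the length $d^{1/4}$ can be reached by disjoint convex cells that fill any prescribed proportion $1-\gamma<1$ of the cube (Theorem 4.1). This determines the worst slowdown in dimension $d$, over log-concave targets and finite convex partitions, up to a universal constant. We know of no earlier lower bound for convex partitions that is polynomial in $d$.

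The main tool is a packing theorem (Theorem 3.1). It replaces a smooth, nondegenerate, collision-free motion along straight lines by finitely many rigidly translating polytopes. Essentially the only volume lost is that which the motion compresses.

A different construction gives a slowdown of at least $cd^{1/3}$ with Voronoi cells (Theorem 4.2). Both lower bounds also hold for a coordinatewise Metropolis sampler, uniformly over step sizes in $(0,1]$.

Convex partitions also underlie the localization method of Kannan, Lovász and Simonovits (1995), surveyed by Lee and Vempala (2018). That method benefits from cells of small variance. Our result shows that convexity and disjointness alone guarantee nothing better than $\sqrt d$.

## 2 Intuition Behind the Slowdown

Let $\pi$ be the target and let $\mathcal P=\{\Omega_i\}_{i=1}^n$ be a finite partition. We ignore null sets throughout. Write $w_i=\pi(\Omega_i)$ and $\pi_i=\pi(\,\cdot\mid\Omega_i)$. Let $K$ and $K_i$ be Metropolis–Hastings kernels with a common proposal and targets $\pi$ and $\pi_i$. Their spectral gaps $1-\lambda$ and $1-\lambda_i$ are the infima of Dirichlet form divided by variance.

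Suppose the weights are known and chain $i$ runs for $T_i$ steps. The worst asymptotic variance of the combined estimate, over functions of unit variance under $\pi$, is
$$\max_i \frac{w_i}{T_i}\,\frac{1+\lambda_i}{1-\lambda_i}.$$
The best allocation of $T$ steps makes this $T^{-1}\sum_i w_i\frac{1+\lambda_i}{1-\lambda_i}$, against $T^{-1}\frac{1+\lambda}{1-\lambda}$ for independent copies of $K$. So we should compare $\sum_i w_i/(1-\lambda_i)$, the objective of Basse et al. (2016), with $1/(1-\lambda)$.

At a fixed step size, a tiny cell is slow simply because it rejects most proposals. To remove this effect we use the relaxation time of the reflected Langevin diffusion. This is the Poincaré constant $C_P(\mu)$, the least constant such that $\mathrm{Var}_\mu f\le C_P(\mu)\int|\nabla f|^2d\mu$ for all locally Lipschitz $f$. Define the *slowdown*
$$S(\pi,\mathcal P)=\frac{\sum_i w_i\,C_P(\pi_i)}{C_P(\pi)}.$$
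Linear test functions give $C_P(\mu)\ge\|\mathrm{Cov}\,\mu\|$, where $\|\cdot\|$ is the operator norm. The uniform measure on a unit cube has $C_P\le 1/9$ in every dimension. We write $|A|$ for the volume of a set $A$, and $c,C$ for positive universal constants.

**Example 2.1 (Product of Exponentials).** Let $d\ge 2n$ and let $\pi$ be the law of $d$ independent standard exponentials, so that $C_P(\pi)=4$. Take the Voronoi partition with sites $e_{2i-1}+e_{2i}$, $1\le i\le n$. Writing $s_i=x_{2i-1}+x_{2i}$, we have $\Omega_i=\{s_i=\max_j s_j\}$ and $w_i=1/n$.

Given $s_1,\dots,s_n$, the variable $(x_{2i-1}-x_{2i})/\sqrt2$ has mean zero and variance $s_i^2/6$. Under $\pi_i$, the variable $s_i$ is distributed as $\max_j s_j$ is under $\pi$. Its mean is therefore at least that of the maximum of $n$ standard exponentials, which exceeds $\log n$. Hence
$$S(\pi,\mathcal P)\ge \tfrac1{24}\log^2 n. \tag{1}$$

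**Example 2.2 (Diagonal Strips).** Cut the unit square into thin strips parallel to a diagonal. The strip containing a uniform point has squared length close to $2Y$, where $Y$ is uniform on $[0,1]$. Since $\mathbb E(2Y)^3=2=1^3+1^3$, replacing two sides by one diagonal preserves, on average, the sum of the cubes of the squared lengths. This suggests that repeated cuts can turn the $d$ sides of a cube into one side of squared length about $d^{1/3}$. Theorem 4.2 confirms this.

## 3 Methods

To reach $\sqrt d$ we treat one coordinate as time. A polytope $P\subset\mathbb R^m$ moving with constant velocity $v$ sweeps out the convex prism
$$\{(t,x+tv): 0\le t\le 1,\ x\in P\}. \tag{2}$$
This prism has volume $|P|$. For a uniform point in it, $t$ and $x$ are independent, so the variance in the direction $(0,v/|v|)$ is at least $|v|^2/12$. We thus want to nearly fill a cube with fast-moving polytopes that neither collide nor leave it. The construction has three steps.

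### 3.1 Choose a Flow

We first move individual points, along the lines $x+tV(x)$. We pair up the coordinates and use a divergence-free field of size $\varepsilon$ in each plane. The speed is then of order $\varepsilon\sqrt m$. Each plane changes volume by a factor $1+O(\varepsilon^2)$ of mean one, so the total Jacobian fluctuates by about $\varepsilon^2\sqrt m$. This permits speeds of order $m^{1/4}$. The second-order cancellation is the one used by Elboim and Klartag (2022) for a random perturbation. Here the motion is deterministic and injective.

### 3.2 Make the Flow Rigid

The flow rotates and shears small sets, so they do not sweep out convex cells. Freezing the velocity on each small set would cause collisions. The next theorem resolves this.

Let $U\subset\mathbb R^m$ be bounded and open, let $V$ be continuous, and put $U^V_t=\{x+tV(x):x\in U\}$. A *packing* of $(U,V)$ is a finite family of compact, full-dimensional convex polytopes $P_i$ and velocities $v_i$ such that, for each $t\in[0,1]$, the sets $P_i+tv_i$ are disjoint subsets of $U_t^V$. For an $m\times m$ matrix $B$, put
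$$q(B)=\min_{0\le t\le1}\det(I+tB)\le 1.$$

**Theorem 3.1 (Rigid Packing).** *Let $V:\mathbb R^m\to\mathbb R^m$ be $C^1$. Assume that $x\mapsto x+tV(x)$ is injective for each $t\in[0,1]$, and that $q(DV(x))>0$ for all $x$. Let $U$ be a bounded open set on which $|V|>\sigma$. Then for every $\alpha>0$ there is a packing of $(U,V)$ with all $|v_i|>\sigma$ and*
$$\sum_i|P_i|\ \ge\ \int_U q(DV(x))\,dx-\alpha .$$

The proof reduces to linear fields. A nilpotent matrix is similar to arbitrarily small matrices, so its flow can be packed with no loss. A generic matrix differs from a nilpotent one by a matrix of rank one, which is the simplest case of pole assignment in control theory (Wonham, 1967). Rank-one differences can be realized in thin parallel layers, by the lamination device of convex integration (see, e.g., Kirchheim, Spadaro and Székelyhidi, 2014). The point is that the nilpotent layers can take up any proportion below $q(B)$ without destroying injectivity.

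### 3.3 Complete the Partition

Given finitely many disjoint prisms in the cube, cut the cube along all of their facet hyperplanes. Each resulting piece either lies in a prism or has interior disjoint from all of them. The prisms, together with the pieces of the second kind, form a finite convex partition.

## 4 Applications

All proofs are collected in the Supplementary Material below. In this section $\pi$ is uniform on $[0,1]^d$.

### 4.1 Convex Cells

**Theorem 4.1.** *For every $d\ge1$ and $\gamma\in(0,1)$, there is a partition of $[0,1]^d$ into finitely many convex polytopes such that the cells satisfying*
$$\|\mathrm{Cov}\,\pi_i\|\ge c\,\gamma\sqrt d$$
*have total volume at least $1-\gamma$. In particular, some convex partition has $S(\pi,\mathcal P)\ge c\sqrt d$.*

### 4.2 Voronoi Cells

**Theorem 4.2.** *For every $d\ge2$ and $\gamma\in(0,1)$, there are finitely many sites in $[0,1]^d$ such that the Voronoi cells satisfying*
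$$\|\mathrm{Cov}\,\pi_i\|\ge c\left(\frac{d}{\log(2/\gamma)}\right)^{1/3}$$
*have total volume at least $1-\gamma$.*

### 4.3 Metropolis Chains

The next bound transfers both theorems to a discrete-time sampler. It shows that reducing the step size does not remove the slowdown.

**Proposition 4.3.** *Fix $0<\tau\le1$. Let the proposal add a $\mathrm{Unif}[-\tau,\tau]$ variable to a uniformly chosen coordinate. Then every cell of every partition of the cube satisfies*
$$\frac1{1-\lambda_i}\ \ge\ \frac38\,\|\mathrm{Cov}\,\pi_i\|\cdot\frac1{1-\lambda}.$$

## 5 Optimality

### 5.1 Matching Upper Bounds

The following is a short consequence of the inequalities of Milman (2009) and Bobkov (2007).

**Theorem 5.1.** *If $\pi$ has a log-concave density on $\mathbb R^d$ and $\mathcal P$ consists of $n\ge2$ convex cells, then*
$$S(\pi,\mathcal P)\le C\min\{\log^2 n,\ \sqrt d\}.$$

Let $S(n,d)$ be the supremum of $S(\pi,\mathcal P)$ over log-concave densities on $\mathbb R^d$ and convex partitions with at most $n$ cells. Theorems 4.1 and 5.1 and inequality (1) give
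$$\sup_n S(n,d)\asymp\sqrt d,\qquad\qquad S(n,d)\asymp\log^2n\quad(2\le n\le d/2).$$

### 5.2 Scope of the Results

By Theorem 5.1, a slowdown of order $\sqrt d$ needs at least $\exp(cd^{1/4})$ cells. We make no attempt to economize on cells in Theorem 4.1, and we do not determine $S(n,d)$ for all intermediate $n$. With one cell per core, $\log^2n$ is the relevant bound in practice.

For Voronoi partitions we show only that the worst slowdown lies between $cd^{1/3}$ and $C\sqrt d$. All of these results concern the worst partition and the worst function, so they do not predict the performance of a particular clustering algorithm.

## Supplementary Material

### A Proof of Theorem 3.1

Let $\mathrm{pack}(U,V)\le|U|$ be the supremum of $\sum_i|P_i|$ over packings of $(U,V)$. Two properties follow from the definition.

- **(P1)** If $x\mapsto x+tV(x)$ is injective on $U$ for all $t\in[0,1]$, then packings of finitely many disjoint open subsets of $U$ combine into a packing of $(U,V)$.
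- **(P2)** If $(U')^{V'}_t\subset U^V_t$ for all $t\in[0,1]$, then every packing of $(U',V')$ is a packing of $(U,V)$.

Let $E=(-\frac12,\frac12)^m$. For a matrix $B$ with $q(B)>0$, set $p(B)=\mathrm{pack}(E,Bx)$.

**Lemma A.1.** *Let $q(B)>0$.*

1. *For every bounded open $U$ and every $b\in\mathbb R^m$, $\mathrm{pack}(U,Bx+b)\ge p(B)|U|$.*
2. *For every invertible $G$, $p(GBG^{-1})=p(B)$.*
3. *If $B$ is nilpotent, then $p(B)=1$.*

*Proof.* If $(P_i,v_i)$ packs $(E,Bx)$ and $s>0$, then $(x_0+sP_i,\ Bx_0+b+sv_i)$ packs $(x_0+sE,\ Bx+b)$. Finitely many disjoint open cubes fill $U$ up to an arbitrarily small volume, so (P1) gives part 1.

If $(P_i,v_i)$ packs $(G^{-1}E,Bx)$, then $(GP_i,Gv_i)$ packs $(E,GBG^{-1}x)$. By part 1,
$$p(GBG^{-1})\ge|\det G|\,p(B)\,|G^{-1}E|=p(B).$$
Exchanging the two matrices gives part 2.

By the Jordan form, a nilpotent $B$ is similar to $\delta B$ for every $\delta>0$. Fix $r\in(0,1)$. For small $\delta$ we have $(I+t\delta B)^{-1}r\bar E\subset E$ for all $t\in[0,1]$. So the cube $r\bar E$, with velocity zero, packs $(E,\delta Bx)$. Thus $p(B)\ge r^m$, and we let $r\to1$. ∎

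**Lemma A.2.** *If $q(B)>0$ and $B$ has $m$ distinct complex eigenvalues, then $p(B)\ge q(B)$.*

*Proof.* The minimal polynomial of $B$ has degree $m$. Hence there is a real vector $e$ such that $e,Be,\dots,B^{m-1}e$ is a basis. Let $N$ agree with $B$ on the first $m-1$ basis vectors and send the last to zero. Then $N$ is nilpotent, and $N=B+a\xi^{\mathsf T}$ for some vectors $a$ and $\xi\ne0$.

The determinant is affine along rank-one directions, and $\det(I+tN)=1$. Therefore
$$\det\big(I+t(B+s\,a\xi^{\mathsf T})\big)=(1-s)\det(I+tB)+s. \tag{3}$$
Fix $0<\theta<q(B)$ and put $s_0=-\theta/(1-\theta)$. At $s=s_0$ the right side of (3) equals $(\det(I+tB)-\theta)/(1-\theta)>0$, and at $s=1$ it equals $1$. So it is positive for all $s\in[s_0,1]$ and $t\in[0,1]$.

Let $\psi$ be a continuous 1-periodic function with slope $1$ on $[0,\theta]$ and slope $s_0$ on $[\theta,1]$. For $\delta>0$ define
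$$V_\delta(x)=Bx+\delta\,\psi(\xi^{\mathsf T}x/\delta)\,a .$$
Difference quotients of $\psi$ lie in $[s_0,1]$. Hence for any $x,y$ there is $s\in[s_0,1]$ with
$$V_\delta(x)-V_\delta(y)=(B+s\,a\xi^{\mathsf T})(x-y).$$
By (3), the map $x\mapsto x+tV_\delta(x)$ is injective for every $t\in[0,1]$.

Fix $r\in(0,1)$. On each slab $\{j<\xi^{\mathsf T}x/\delta<j+\theta\}$, $j\in\mathbb Z$, the field $V_\delta$ is affine with linear part $N$. Finitely many slabs meet $rE$, and their total volume inside $rE$ tends to $\theta r^m$ as $\delta\to0$. Lemma A.1 and (P1) give
$$\liminf_{\delta\to0}\ \mathrm{pack}(rE,V_\delta)\ge\theta r^m .$$

Finally, $(I+tB)^{-1}(x+tV_\delta(x))=x+O(\delta)$ uniformly in $x$ and $t$. For small $\delta$ we therefore have $(rE)^{V_\delta}_t\subset(I+tB)E$ for all $t\in[0,1]$. By (P2), $p(B)\ge\theta r^m$. Let $r\to1$ and $\theta\to q(B)$. ∎

*Proof of Theorem 3.1.* Fix $r\in(0,1)$ and $x_0\in U$. Let $L$ bound $\|(I+tB)^{-1}\|$ for all $t\in[0,1]$ and all $B$ in some neighborhood of $DV(x_0)$. Choose $\eta>0$ with $L\eta<(1-r)/2$. Matrices with distinct eigenvalues are dense and $q$ is continuous. So the neighborhood contains such a matrix $B$ with
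$$q(B)\ge r\,q(DV(x_0)),\qquad \|B-DV(x_0)\|\le\eta/\sqrt m .$$
Put $A(x)=V(x_0)+B(x-x_0)$. For all small $s>0$ we have $|V-A|\le\eta s$ on $x_0+sE$.

Let $x\in x_0+rsE$ and $t\in[0,1]$. The closed ball of radius $L\eta s$ about $x$ lies in $x_0+sE$. It is mapped into itself by
$$y\mapsto x-t(I+tB)^{-1}\big(V(y)-A(y)\big).$$
Brouwer's theorem gives a fixed point $y$, and this point satisfies $y+tV(y)=x+tA(x)$. Thus $(x_0+rsE)^A_t\subset(x_0+sE)^V_t$. By (P2) and the two lemmas,
$$\mathrm{pack}(x_0+sE,V)\ \ge\ (rs)^mq(B)\ \ge\ r^{m+2}\int_{x_0+sE}q(DV). \tag{4}$$
The last inequality holds for small $s$ by continuity of $q(DV)$.

Now let $(P,v)$ belong to any packing of $(x_0+sE,V)$, and take $x\in P$. Considering times $0$ and $1$ shows that $x+v=y+V(y)$ with $x,y\in x_0+sE$. Hence $v=V(x_0)+O(s)$, and $|v|>\sigma$ once $s$ is small.

The cubes $x_0+s\bar E\subset U$ for which both conclusions hold form a Vitali cover of $U$. So finitely many disjoint such cubes cover $U$ up to an arbitrarily small volume. Combine their packings by (P1), sum (4), and take $r$ close to $1$. ∎

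### B Proof of Theorem 4.1

Fix a nonzero, smooth, divergence-free field $W$ on $\mathbb R^2$ with compact support in $(0,1)^2$ and $\|DW\|\le1$. A small multiple of the rotated gradient of a bump function will do. Then $|W|\le1$, and $b=\int|W|^2\in(0,1]$ is a universal constant. Put $J=\det DW$, so that $|J|\le1$.

For $0\le s\le\frac12$, the map $z\mapsto z+sW(z)$ is a diffeomorphism of $\mathbb R^2$, because $sW$ is a smooth contraction. It fixes every point outside $(0,1)^2$, so it maps this square onto itself. Since $\operatorname{tr}DW=0$, its Jacobian is $1+s^2J$. Comparing areas gives $\int J=0$.

Let $k=\lfloor(d-1)/2\rfloor$. If $k<16/(b\gamma)$, then $\gamma\sqrt d\le\sqrt{34/b}$. The one-cell partition has variance $1/12$ and proves the theorem in this case, provided $c$ is small.

Assume now that $k\ge16/(b\gamma)$, so that $k\ge d/3$. On $(\mathbb R^2)^k$ define
$$V(z_1,\dots,z_k)=\varepsilon\,\big(W(z_1),\dots,W(z_k)\big),\qquad \varepsilon^2=\frac{\gamma}{4\sqrt k}\le\frac14 .$$
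For $t\in[0,1]$, the map $z\mapsto z+tV(z)$ is injective and preserves $(0,1)^{2k}$. Its Jacobian is $\prod_j(1+t^2\varepsilon^2J(z_j))>0$. Using $1+u\ge e^{u-u^2}$ for $|u|\le\frac12$, and then $e^u\ge1+u$, we obtain
$$q(DV(z))\ge1-\varepsilon^2\Big|\sum_jJ(z_j)\Big|-k\varepsilon^4 .$$
For uniform $z$, the variables $J(z_j)$ are independent, centered and bounded by one. Hence
$$\int_{(0,1)^{2k}}\big(1-q(DV)\big)\le\varepsilon^2\sqrt k+k\varepsilon^4\le\frac{5\gamma}{16}. \tag{5}$$

Let $U=\{z\in(0,1)^{2k}:\sum_j|W(z_j)|^2>kb/2\}$. Each summand has mean $b$ and variance at most $b$. Chebyshev's inequality gives $1-|U|\le4/(kb)\le\gamma/4$. Together with (5) and $q\le1$, this shows that $\int_Uq(DV)\ge1-9\gamma/16$. On $U$ we have $|V|^2>b\gamma\sqrt k/8$.

Theorem 3.1 now provides a packing of total volume at least $1-\gamma$, with all $|v_i|^2>b\gamma\sqrt k/8$. The corresponding prisms (2) are disjoint polytopes in $[0,1]^{2k+1}$. Each has variance at least $b\gamma\sqrt k/96$ in some direction. If $d$ is even, take their products with $[0,1]$. Complete the partition as in Section 3.3. ∎

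### C Proof of Theorem 4.2

We first make Example 2.2 precise. The recursion $x=Y(x_1+x_2)$ that appears is an instance of the smoothing transformation (Durrett and Liggett, 1983). We apply it adaptively, to nearly equal inputs only.

**Lemma C.1.** *Let $m\ge1$ and $\Lambda>0$. A unit cube in $\mathbb R^m$ can be divided by finitely many hyperplane cuts, each splitting one current piece, so that the pieces with variance at least $\Lambda/12$ in some direction have total volume at least $1-\frac32\exp(-m/(600\Lambda^3))$.*

*Proof.* Fix a large integer $M$. Each unfinished piece will be a parallelepiped $\{y_0+\sum_{j=1}^mt_ju_j:0\le t_j\le1\}$. Some edges $u_j$ are marked *active*, and the active edges have disjoint coordinate supports. Initially all $m$ edges of the cube are active. Write $x_j=|u_j|^2/\Lambda$.

If some active edge has $x_j\ge1$, the piece is a *success*: its variance along that edge is at least $\Lambda/12$. Otherwise we look for two active edges, say $u_1$ and $u_2$, with
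$$|x_1^{-1/2}-x_2^{-1/2}|\le\tfrac1{10}. \tag{6}$$
If there are none, the piece is *stuck*.

If there are two such edges, we merge them as follows. Cut the piece into $2M$ strips along $t_1-t_2\in M^{-1}\mathbb Z$. In a strip where $l/M\le|t_1-t_2|\le(l+1)/M$, cut once more along $\min(t_1,t_2)=\rho$, with $\rho=1-(l+1)/M$.

The part below this cut, if it has positive volume, is a parallelepiped. In it, $u_1$ and $u_2$ are replaced by $\rho(u_1+u_2)$, which we mark active, and by $u_1/M$ or $u_2/M$, which we do not. The parts above the cuts are *abandoned*. In the $(t_1,t_2)$ plane they are $2M$ triangles of total area $1/M$. Each merge reduces the number of active edges, so the process ends within $m$ rounds.

Follow the piece containing a uniform random point, and set
$$F=\sum_{j\text{ active}}f(x_j),\qquad f(x)=x^3+x^4 .$$
At a merge, write $x_1=s(1+\beta)$ and $x_2=s(1-\beta)$, where $s<1$. Condition (6) gives
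$$2s|\beta|\le\tfrac1{10}\sqrt{x_1x_2}\,(\sqrt{x_1}+\sqrt{x_2})\le\tfrac15s^{3/2},$$
so $\beta^2\le s/100$.

Given the current piece, $t_1$ and $t_2$ are independent and uniform. Thus $R=1-|t_1-t_2|$ has $R^2$ uniform on $[0,1]$. Put $\Delta=f(2sR^2)-f(x_1)-f(x_2)$. Then $|\Delta|\le f(2s)\le24s^3$, and
$$\mathbb E\Delta=\tfrac65s^4-6s^3\beta^2-2s^4(6\beta^2+\beta^4)\ge s^4 .$$
Let $\kappa=1/600$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\mathbb Ee^{-\kappa\Delta}\le1-\kappa s^4+576\kappa^2s^6\le1 .$$

The edges $u_1,u_2$ are orthogonal, so the new active edge has $x=2s\rho^2$. We have $0\le R-\rho\le1/M$, and $\rho\mapsto f(2s\rho^2)$ is 176-Lipschitz on $[0,1]$. Unless the point is abandoned, the increment of $F$ is therefore at least $\Delta-176/M$.

It follows that each round multiplies the expectation of $e^{-\kappa F}\mathbf 1\{\text{not abandoned}\}$ by at most $e^{1/M}$. Initially $F\ge m/\Lambda^3$. In a stuck piece, the active values $x_j^{-1/2}$ exceed $1$ and are $\frac1{10}$-separated, so
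$$F\le2\sum_{j\ge0}(1+j/10)^{-6}\le6 .$$
The probability of ending abandoned or stuck is thus at most
$$m/M+\exp\big(6\kappa+m/M-\kappa m/\Lambda^3\big).$$
Taking $M$ large proves the lemma. ∎

*Proof of Theorem 4.2.* Translate the cube to $[-\frac12,\frac12]^d$. Divide it into $2d$ pyramids according to which of the linear forms $\pm x_j$ is largest. On such a pyramid put $r=2|x_j|$ and $y=(x_l/r)_{l\ne j}$. For a uniform point of the pyramid, $r$ and $y$ are independent, $y$ is uniform on $[-\frac12,\frac12]^{d-1}$, and $\mathbb Er^2=d/(d+2)\ge\frac12$.

Apply Lemma C.1 to $y$, with $\Lambda^3=(d-1)/(600\log(2/\gamma))$. In each resulting cell, $r$ and $y$ remain independent. So for any unit vector $u$,
$$\mathrm{Var}\big(r\langle u,y\rangle\big)\ge\mathbb Er^2\,\mathrm{Var}\langle u,y\rangle .$$
Cells with variance at least $\Lambda/24$ in some direction thus have total volume at least $1-\frac34\gamma$.

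A cut $\langle a,y\rangle+a_0=0$ becomes linear in $x$ after multiplication by $r$. Our partition is therefore described by a finite rooted tree. The children of each node carry distinct linear forms, and $x$ passes to the child whose form is largest at $x$. The children of the root carry the forms $\pm x_j$, and each later cut uses a pair $\pm\ell$.

Let $H$ be the height of the tree, and let $\ell_{i,1},\ell_{i,2},\dots$ be the forms on the path to leaf $i$. For $\delta>0$ define a site $z_i$ by
$$\langle z_i,x\rangle=\sum_k\delta^{H+k}\ell_{i,k}(x).$$
For small $\delta$ these sites are distinct and lie in the cube.

Almost every $x$ meets no ties on its way to a leaf $i$. If the path to another leaf $i'$ first differs at depth $k$, then
$$|x-z_{i'}|^2-|x-z_i|^2=2\delta^{H+k}\big(\ell_{i,k}(x)-\ell_{i',k}(x)\big)+O(\delta^{H+k+1}),$$
which is positive for small $\delta$. So the indicators of the Voronoi cells converge almost everywhere to those of the leaves as $\delta\to0$. By bounded convergence, the volumes and covariances converge for all leaves of positive volume. For small $\delta$, the Voronoi cells with $\|\mathrm{Cov}\,\pi_i\|\ge\Lambda/25$ have total volume at least $1-\gamma$. ∎

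### D Proof of Proposition 4.3

The one-dimensional chain on $[0,1]$ has Dirichlet form
$$\mathcal E(f)=\frac1{4\tau}\iint_{|x-y|\le\tau}(f(x)-f(y))^2\,dx\,dy .$$
Let $L=\lceil1/\tau\rceil\le2/\tau$ and $z_l=x+l(y-x)/L$. By Cauchy–Schwarz,
$$(f(x)-f(y))^2\le L\sum_{l=0}^{L-1}\big(f(z_{l+1})-f(z_l)\big)^2 .$$
Each map $(x,y)\mapsto(z_l,z_{l+1})$ has Jacobian $1/L$, and $|z_{l+1}-z_l|\le\tau$. Integrating gives $2\,\mathrm{Var}f\le4\tau L^3\mathcal E(f)$, so this chain has gap at least $\tau^2/16$. The kernel $K$ applies it to a random coordinate of a product measure. Hence $1-\lambda\ge\tau^2/(16d)$.

For a unit vector $u$, the proposed increment of $\langle u,x\rangle$ has second moment $\tau^2/(3d)$. Rejections only reduce this, so the Dirichlet form of $\langle u,x\rangle$ under $K_i$ is at most $\tau^2/(6d)$. Taking $u$ to be a top eigenvector of $\mathrm{Cov}\,\pi_i$ gives $1-\lambda_i\le\tau^2/(6d\,\|\mathrm{Cov}\,\pi_i\|)$. The two bounds prove the claim. ∎

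### E Proof of Theorem 5.1

We use three published facts about a probability measure $\mu$ with a log-concave density on $\mathbb R^d$.

1. For every 1-Lipschitz $f$, $\int\exp\big(c|f-\mu(f)|/\sqrt{C_P(\mu)}\big)\,d\mu\le e$ (Gromov and Milman, 1983).
2. $C_P(\mu)\le C\sup_f\big(\int|f-\mu(f)|\,d\mu\big)^2$, with the supremum over 1-Lipschitz $f$ (Milman, 2009, Theorem 1.5).
3. $C_P(\mu)^2\le C\,\mathrm{Var}_\mu(|x|^2)$ (Bobkov, 2007).

Each $\pi_i$ is log-concave and satisfies $\pi_i\le\pi/w_i$. For 1-Lipschitz $f$, fact 1 and Jensen's inequality give
$$\int|f-\pi_i(f)|\,d\pi_i\le2\int|f-\pi(f)|\,d\pi_i\le C\sqrt{C_P(\pi)}\,\log(e/w_i).$$
By fact 2, $C_P(\pi_i)\le C\log^2(e/w_i)\,C_P(\pi)$. The function $x\mapsto\log^2(ex)$ is concave on $[1,\infty)$, so $\sum_iw_i\log^2(e/w_i)\le\log^2(en)$. This proves the first bound.

For the second, translate so that $\pi$ has mean zero. Then $\int|x|^2d\pi\le d\,C_P(\pi)$. Fact 3, the law of total variance and the Poincaré inequality for $\pi$ give
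$$\sum_iw_i\,C_P(\pi_i)^2\le C\,\mathrm{Var}_\pi(|x|^2)\le4C\,C_P(\pi)\int|x|^2d\pi\le4C\,d\,C_P(\pi)^2 .$$
The Cauchy–Schwarz inequality completes the proof. ∎
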